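# Split monotone variational inclusion with errors: viscosity approximation without the contraction assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which mappings $f$ can replace the contraction in Tianchai's inertial viscosity forward–backward algorithm with errors for the split monotone variational inclusion problem in real Hilbert spaces. We assume that the solution set $\Omega$ is nonempty, that the perturbations are asymptotically negligible, and that the step sizes stay in compact intervals, with the first forward–backward step bounded away from its critical value.

Let $f$ be continuous and bounded on bounded sets, with $I-f$ of class $(S_+)$. We prove that every bounded generated sequence is relatively compact, and that the possible sets of cluster points are exactly the chain transitive sets of $u'\in f(u)-u-N_\Omega(u)$. No monotonicity of $I-f$ is needed. For $f$ Lipschitz on bounded sets, the bounded generated sequences converge strongly to a single point, for every problem and all admissible parameters, if and only if $I-f$ is strictly pseudomonotone and of class $(S_+)$. We also give two conditions that guarantee boundedness, and applications to nonconvex selection and hierarchical fixed-point problems.

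**MSC:** 47H05; 47H09; 47J25; 37B20

**Keywords:** Split monotone variational inclusion problem; Forward–backward method; Viscosity approximation; Mapping of class $(S_+)$; Projected dynamical system; Chain transitive set

## 1 Introduction

Consider a nonzero bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces. For $i=1,2$, let $f_i:H_i\to H_i$ be $\psi_i$-inverse strongly monotone and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split monotone variational inclusion problem (SMVIP) asks for $x^*\in H_1$ with

$$0\in f_1(x^*)+B_1(x^*)\quad\text{and}\quad 0\in f_2(Ax^*)+B_2(Ax^*).\tag{1.1}$$

Its solution set is written $\Omega$. Gradients and subdifferentials give the split convex minimization problem, and normal cones give split variational inequalities and split feasibility problems.

Moudafi [1] introduced (1.1) together with a weakly convergent forward–backward method. To obtain strong convergence, Tianchai [2] studied the algorithm

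$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=z_n+\gamma_nA^*\big(J^{B_2}_{\eta_n}((I-\eta_nf_2)Az_n+\xi_n)-Az_n\big),\\ x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J^{B_1}_{\lambda_n}\big((I-\lambda_nf_1)y_n+\varepsilon_n\big),\end{cases}\tag{1.2}$$

where $J_\lambda^B=(I+\lambda B)^{-1}$, $\alpha_n\in(0,1)$, $\theta_n\in[0,1)$, and $f$ is a contraction. Besides bounds on the step sizes and convergence of $\lambda_n$ and $\eta_n$, the main hypotheses are:

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\|\varepsilon_n\|+\|\xi_n\|=o(\alpha_n)$;
- (C3) $\sum(\|\varepsilon_n\|+\|\xi_n\|)<\infty$;
- (C4) $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Theorem 3.1 of [2] asserts strong convergence to the unique element of

$$\Sigma=\{p:p=P_\Omega f(p)\}=\{p\in\Omega:\langle Fp,q-p\rangle\ge0\ \ \forall q\in\Omega\},\qquad F:=I-f.$$

Thus $f$ is the criterion by which a solution is selected. The contraction assumption makes $F$ strongly monotone and rules out, for example, every nonconvex image prior.

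This assumption comes from the viscosity method of Moudafi [3] and Xu [4]. Yamada [5] works with a strongly monotone Lipschitz $F$, and Suzuki [6] allows Meir–Keeler contractions. Yamada and Ogura [7] treat a paramonotone $F$ in finite dimension. For nonexpansive $f$ in infinite dimension, hierarchical methods [8, 9] add a second regularization by a contraction and impose further conditions. The recent penalty method [10] likewise uses a Tikhonov term and a constraint qualification, while the recent inexact method [11] keeps a constant anchor. In all these works the selecting operator is monotone.

Nonmonotone drifts are familiar in stochastic approximation, where iterates are compared with a differential equation [12] and limit sets are described by chain recurrence [13–15]. The closest works of this kind are [16, 17], which combine a fast nonlinear map with a slow drift in finite dimension. There compactness is free. In infinite dimension it is the main difficulty, since even alternating projections need not converge in norm [18].

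Under conditions (H) and (E) of Sect. 3 on the parameters and errors, we prove the following for the unchanged algorithm (1.2).

1. Suppose that $f$ is continuous and bounded on bounded sets and that $F$ is of class $(S_+)$. Then bounded generated sequences are relatively compact, and we identify all their possible cluster sets. This gives a necessary and sufficient condition for their strong convergence on each individual problem (Theorem 3.1).
2. For such $f$, boundedness is automatic if $\|f(x)\|\le\kappa\|x\|+K$ with $\kappa<1$, or if $f$ is nonexpansive and $\Sigma$ is nonempty and bounded (Theorem 3.2).
3. Among mappings that are Lipschitz on bounded sets, the conclusion of [2] holds for all problems, parameters and bounded generated sequences exactly when $F$ is strictly pseudomonotone and of class $(S_+)$ (Theorem 3.3).

These results contain [2, Theorem 3.1] when $\lim\lambda_n<2\psi_1$. At the remaining value $2\psi_1$, that statement is false even for constant $f$ (Remark 3.6).

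The class $(S_+)$ is classical [19]. The description by chain transitive sets, and the idea of a converse, come from [13–15]. Our compactness proof uses asymptotic centers [20] and Maingé's device of weighing the residual against $\alpha_n$ [21]. To our knowledge, the compactness theorem, the resulting description of (1.2) in Hilbert space, and the necessity theorem are new.

Section 2 collects the tools. Section 3 proves the main results, and Sect. 4 gives applications and examples.

## 2 Preliminaries

Let $H$ be a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a nonempty closed convex set $D$, the metric projection is $P_D$, and $N_D(x)=\{v:\langle v,q-x\rangle\le0\ \forall q\in D\}$ is the normal cone at $x\in D$. Cluster points are always taken in norm.

A mapping $F:H\to H$ is said to be:

(i) *$\psi$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\psi\|Fx-Fy\|^2$ for all $x,y$;

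(ii) *strictly pseudomonotone on $D$* if, for distinct $x,y\in D$,
$$\langle Fx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle Fy,y-x\rangle>0;$$

(iii) *of class $(S_+)$* if $v_j\rightharpoonup v$ and $\limsup_j\langle Fv_j,v_j-v\rangle\le0$ imply $v_j\to v$.

In finite dimension every mapping is of class $(S_+)$. So is $F=I-f$ when $f$ is the sum of a $k$-contraction and a mapping that sends bounded sets to relatively compact sets. Indeed, $v_j\rightharpoonup v$ then gives $\langle Fv_j,v_j-v\rangle\ge(1-k)\|v_j-v\|^2+o(1)$.

**Lemma 2.1** ([22]) *Let $B$ be maximal monotone, $g$ be $\psi$-inverse strongly monotone, and $T:H\to H$ be nonexpansive.*

(i) *$J^B_\lambda$ is firmly nonexpansive, and $\|x-J_\mu^Bx\|\le2\|x-J_\lambda^Bx\|$ for $0<\mu\le\lambda$.*

(ii) *$\|(I-\lambda g)x-(I-\lambda g)y\|^2\le\|x-y\|^2-\lambda(2\psi-\lambda)\|gx-gy\|^2$ for $\lambda>0$.*

(iii) *$I-T$ is $\frac12$-inverse strongly monotone, and $\operatorname{Fix}(T)$ is closed and convex. If $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$, then $Tv=v$.*

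**Lemma 2.2** (Hundal [18]) *There are closed convex cones $K_1,K_2\subset\ell^2$ with $K_1\cap K_2=\{0\}$, and a sequence $q_{n+1}=P_{K_1}P_{K_2}q_n$ that converges to $0$ weakly but not strongly.*

The next lemma is the usual integral form of an evolution inclusion (cf. [23]).

**Lemma 2.3** *Let $u:J\to D$ and $b:J\to H$ be continuous on an interval $J$. Then $u$ is locally Lipschitz with $u'\in b-u-N_D(u)$ almost everywhere if and only if*

$$\|u(t)-q\|^2\le\|u(s)-q\|^2-2\int_s^t\langle u-b,u-q\rangle\,d\tau\qquad(s\le t,\ q\in D).\tag{2.1}$$

*In that case $\|u'\|^2=\langle b-u,u'\rangle$ almost everywhere.*

*Proof* The inclusion means that $\langle u'+u-b,u-q\rangle\le0$ for all $q\in D$, and this integrates to (2.1). Conversely, (2.1) with $q=u(s)$ gives
$$\max_{[s,t]}\|u-u(s)\|\le2(t-s)\max_{[s,t]}\|u-b\|.$$
So $u$ is locally Lipschitz, hence differentiable almost everywhere, and differentiating (2.1) gives the inclusion. Finally, if $\nu=b(t)-u(t)-u'(t)\in N_D(u(t))$, then $\langle\nu,u(\cdot)\rangle$ is maximal at $t$. Hence $\langle\nu,u'(t)\rangle=0$ for interior $t$. □

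Now let $\Omega\subset H$ be nonempty, closed and convex, and let $f:H\to H$ be continuous. A *trajectory* is a locally Lipschitz curve in $\Omega$ satisfying

$$u'(t)\in f(u(t))-u(t)-N_\Omega(u(t))\quad\text{a.e.}\tag{2.2}$$

The constant trajectories are the points of $\Sigma$.

A nonempty compact set $\Lambda\subset\Omega$ is *chain transitive* if, for all $p,q\in\Lambda$ and $\delta>0$, there is a *$\delta$-chain* from $p$ to $q$. This means trajectories $u_i:[0,\tau_i]\to\Lambda$, $1\le i\le N$, with $N\ge1$ and $\tau_i\ge1$, such that

$$\|u_1(0)-p\|<\delta,\qquad\|u_{i+1}(0)-u_i(\tau_i)\|<\delta\ \ (i<N),\qquad\|u_N(\tau_N)-q\|<\delta.$$

**Lemma 2.4** (cf. [15]) *Let $\Lambda$ be chain transitive, $Z\subset H$, and $W:\Lambda\to\mathbb R$ continuous. Suppose that $W$ is nonincreasing along trajectories in $\Lambda$, and is constant along a trajectory $u:[0,1]\to\Lambda$ only if $u(0)\in Z$. Then every minimizer of $W$ on $\Lambda$ lies in $Z$. If $W(Z\cap\Lambda)$ has empty interior, then $W$ is constant on $\Lambda$ and $\Lambda\subset Z$.*

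*Proof* By Lemma 2.3, the trajectories $[0,1]\to\Lambda$ have Lipschitz constant at most $\max_{x\in\Lambda}\|x-f(x)\|$ and form a compact set in the uniform norm. Letting $\delta\to0$ in the definition shows that one of them starts at each point of $\Lambda$. This proves the first assertion, and it remains to show that $W$ is constant.

If it is not, choose $\ell\in(\min W,\max W)\setminus W(Z\cap\Lambda)$. Every trajectory with $W(u(0))\le\ell$ has $W(u(1))<\ell$. By compactness, $W(u(1))\le\ell-\beta$ for a fixed $\beta\in(0,\ell-\min W)$. Choose $\delta$ so that $W$ differs by at most $\beta$ at $\delta$-close points of $\Lambda$. A $\delta$-chain from a minimizer can then only lead to points with $W\le\ell$, a contradiction. □

## 3 Main result

Put $L=\|A\|^2$, $t_1=0$ and $t_{n+1}=t_n+\alpha_n$. Our standing condition is the following.

**(H)** $\Omega\neq\emptyset$, $\{\alpha_n\}\subset(0,1)$ satisfies (C1), and for some $a>0$,
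$$a\le\gamma_n\le\tfrac1L-a,\qquad a\le\lambda_n\le2\psi_1-a,\qquad a\le\eta_n\le2\psi_2.$$

A *run* is a sequence generated by (1.2), from some index on, whose perturbations
$$e_n=\theta_n\|x_n-x_{n-1}\|+\|\varepsilon_n\|+\|\xi_n\|$$
satisfy the following condition of Kushner–Clark type [12]:

$$\lim_{n\to\infty}\ \sum_{k\ge n,\ t_k\le t_n+1}e_k=0.\tag{E}$$

Condition (E) holds if $e_n$ is the sum of an $o(\alpha_{n-1}+\alpha_n)$ term and a summable term. In particular, it follows from (C4) and either one of (C2), (C3).

**Theorem 3.1** *Assume (H). Let $f:H_1\to H_1$ be continuous and bounded on bounded sets, and let $F=I-f$ be of class $(S_+)$.*

(i) *Every bounded run is relatively compact, and its cluster set is a chain transitive subset of $\Omega$.*

(ii) *Every chain transitive subset of $\Omega$ is the cluster set of a bounded run with the given operators and the given $\alpha_n,\gamma_n,\lambda_n,\eta_n$. One can take $\theta_n=0$, $\xi_n=0$ and $\|\varepsilon_{n+1}\|=o(\alpha_n)$.*

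(iii) *All bounded runs converge strongly if and only if every chain transitive set is a singleton. The limit $x^*$ of any strongly convergent run satisfies $x^*=P_\Omega f(x^*)$.*

(iv) *If $F$ is strictly pseudomonotone on $\Omega$, then every bounded run converges strongly, and its limit is the only point of $\Sigma$.*

*Proof* The letter $C$ denotes constants independent of $n$.

*Step 1: estimates for one iteration.* Put

$$U_n=J^{B_1}_{\lambda_n}(I-\lambda_nf_1),\qquad V_n=J^{B_2}_{\eta_n}(I-\eta_nf_2),$$
$$S_n=I-\gamma_nA^*(I-V_n)A,\qquad T_n=U_nS_n,$$
$$r_n(x)=\big(\|(I-V_n)Ax\|^2+\|(I-U_n)S_nx\|^2\big)^{1/2}.$$

By Lemma 2.1, $U_n$ and $V_n$ are nonexpansive. Their fixed points are the zeros of $f_1+B_1$ and $f_2+B_2$. Hence $\Omega$ is closed and convex, and $S_n$, $U_n$ fix it pointwise. Since $I-V_n$ is $\frac12$-inverse strongly monotone,

$$\|S_nx-S_nx'\|^2\le\|x-x'\|^2-\gamma_n(1-\gamma_nL)\|(I-V_n)Ax-(I-V_n)Ax'\|^2.$$

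For $q\in\Omega$ and $h=f_1(x)-f_1(q)$, Lemma 2.1(i) and (ii) give

$$\|U_nx-q\|^2\le\|x-q\|^2-\lambda_n(2\psi_1-\lambda_n)\|h\|^2-\|x-U_nx-\lambda_nh\|^2.$$

Thus $S_n$ and $T_n$ are nonexpansive, and (H) provides $c>0$ such that

$$\|T_nx-q\|^2\le\|x-q\|^2-2c\,r_n(x)^2,\qquad\|S_nx-x\|+\|T_nx-x\|\le Cr_n(x).\tag{3.1}$$

Let $x$, $b$ and $q\in\Omega$ range over bounded sets. Expand $\|T_nx-q-\alpha_n(T_nx-b)\|^2$ and replace $T_nx$ by $x$ in the inner product. The replacement costs at most $C\alpha_nr_n(x)$, so Young's inequality yields

$$\|\alpha_nb+(1-\alpha_n)T_nx-q\|^2\le\|x-q\|^2-c\,r_n(x)^2-2\alpha_n\langle x-b,x-q\rangle+C\alpha_n^2.\tag{3.2}$$

The point $J_\lambda^{B_1}(I-\lambda f_1)x$ is the value at $x$ of the resolvent of $B_1(\cdot)+f_1(x)$. Lemma 2.1(i) therefore gives $\|x-J_a^{B_1}(I-af_1)x\|\le2\|x-U_nx\|$, and similarly for $V_n$. Applying Lemma 2.1(iii) to $S_{n_j}v_j$ and $Av_j$, we get

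$$v_j\rightharpoonup v,\quad r_{n_j}(v_j)\to0\quad\Longrightarrow\quad v\in\Omega.\tag{3.3}$$

*Step 2: an auxiliary recursion.* Every run satisfies $\|y_n-S_nx_n\|\le Ce_n$ and

$$x_{n+1}=\alpha_nb_n+(1-\alpha_n)T_nx_n+\omega_n,\tag{3.4}$$

with $b_n=f(y_n)$ and $\|\omega_n\|\le Ce_n$.

In Steps 3 and 4 we consider arbitrary bounded sequences $\{x_n\}$, $\{b_n\}$ that satisfy (3.4), with $\|\omega_n\|$ obeying (E), and have the following property.

**(P)** If, along a subsequence, $r_n(x_n)\to0$, $x_n\rightharpoonup p$ and $\limsup\langle x_n-b_n,x_n-p\rangle\le0$, then $x_n\to p$ along that subsequence.

A bounded run has property (P). Indeed, $y_n-x_n\to0$ along such a subsequence, so $(S_+)$ applies to $y_n$. Property (P) also holds whenever $\{b_n\}$ is relatively compact, because then $\langle b_n,x_n-p\rangle\to0$.

Define
$$D_k(q)=\frac{c\,r_k(x_k)^2}{\alpha_k}+2\langle x_k-b_k,x_k-q\rangle.$$
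Summing (3.2) and using (C1) and (E), we obtain

$$\|x_m-q\|^2+\sum_{k=n}^{m-1}\alpha_kD_k(q)\le\|x_n-q\|^2+o(1)\qquad(n\to\infty).\tag{3.5}$$

This holds uniformly for $m\ge n$ with $t_m-t_n\le1$ and for $q$ in a bounded subset of $\Omega$. On such a subset, $D_k(q)\ge-C$.

*Step 3: compactness.* If $x_{n_j}\rightharpoonup v$, call $p=P_\Omega v$ the *center* of the subsequence. For $q\in\Omega$,

$$\lim_j\big(\|x_{n_j}-q\|^2-\|x_{n_j}-p\|^2\big)=\|p-q\|^2+2\langle v-p,p-q\rangle\ge\|p-q\|^2.\tag{3.6}$$

Let $\rho$ be the supremum of $\limsup_j\|x_{n_j}-p\|$ over all weakly convergent subsequences, each taken with its own center. We show that $\rho=0$.

First, the supremum is attained. All centers lie in the bounded separable set $\Omega_0=P_\Omega(\overline{\operatorname{conv}}\{x_n\})$. Let $\{q_l\}$ be dense in $\Omega_0$. By (3.6), we can choose increasing indices $n_i$ with $\|x_{n_i}-q_l\|>\rho-1/i$ for $l\le i$. Then $\liminf_i\|x_{n_i}-q\|\ge\rho$ for every $q\in\Omega_0$. Pass to a weakly convergent subsequence with center $p$. By the definition of $\rho$ and (3.6),

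$$\|x_{n_i}-p\|\to\rho,\qquad\lim_i\|x_{n_i}-q\|^2\ge\rho^2+\|p-q\|^2\quad(q\in\Omega).\tag{3.7}$$

Next we look backward from these indices. Along any subsequence of the $i$, let $k_i\le n_i$ satisfy $t_{n_i}-t_{k_i}\le1$. Then $k_i\to\infty$, and after a further extraction $\{x_{k_i}\}$ is a weakly convergent subsequence with some center $p'$. Since $\limsup_i\|x_{k_i}-p'\|\le\rho$, taking $q=p'$ in (3.5) and (3.7) gives

$$\|p-p'\|^2+\limsup_i\sum_{k=k_i}^{n_i-1}\alpha_kD_k(p')\le0.\tag{3.8}$$

In particular, with $C$ independent of the choice of the $k_i$,

$$\|p-p'\|^2\le C\limsup_i\,(t_{n_i}-t_{k_i}).\tag{3.9}$$

Suppose that $\rho>0$. We claim that, for some $\delta\in(0,1)$,

$$D_k(p)\ge\delta\quad\text{whenever } i\ge1/\delta,\ \ k\le n_i,\ \ t_{n_i}-t_k\le\delta.\tag{3.10}$$

Otherwise there are indices $k_i$ as above with $t_{n_i}-t_{k_i}\to0$ and $\limsup_iD_{k_i}(p)\le0$. Then $r_{k_i}(x_{k_i})^2\le C\alpha_{k_i}\to0$. By (3.3), the weak limit of $x_{k_i}$ lies in $\Omega$, so it equals $p'$. By (3.9), $p'=p$. Property (P) gives $x_{k_i}\to p$, and (3.5) then gives $x_{n_i}\to p$ along the same subsequence. This contradicts (3.7) and proves (3.10).

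Now fix $h\in(0,\delta]$, and let $k_i$ be the least index with $t_{k_i}\ge t_{n_i}-h$. Then $t_{n_i}-t_{k_i}\to h$, so $\|p-p'\|\le\sqrt{Ch}$. If $h$ is small enough, then for all large $i$ and $k_i\le k<n_i$,
$$D_k(p')\ge\delta-2\sqrt{Ch}\,\sup_n\|x_n-b_n\|\ge\delta/2.$$
Hence (3.8) gives $\delta h/2\le0$, which is impossible.

Therefore $\rho=0$, that is, every weakly convergent subsequence converges in norm to its center. So $\{x_n\}$ is relatively compact and its cluster set $\Lambda$ lies in $\Omega$.

*Step 4: limit curves.* Put $X(t)=x_n$ and $\bar b(t)=b_n$ for $t_n\le t<t_{n+1}$. Since $\operatorname{dist}(x_n,\Omega)\to0$, inequality (3.5) with $q=P_\Omega x_n$ gives

$$\|x_m-x_n\|\le C\sqrt{t_m-t_n}+o(1)\qquad(0\le t_m-t_n\le1).\tag{3.11}$$

By the Arzelà–Ascoli argument, every sequence $s_j\to\infty$ has a subsequence along which $X(s_j+\cdot)$ converges locally uniformly to a continuous curve $u:\mathbb R\to\Lambda$. Suppose also that $\bar b(s_j+\cdot)$ converges pointwise to a continuous function $b$. Drop the residual term in (3.5) and use dominated convergence. This gives (2.1) for $t-s<1$, and then for all $s\le t$ by addition. By Lemma 2.3,

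$$u'\in b-u-N_\Omega(u)\quad\text{a.e. on }\mathbb R.\tag{3.12}$$

*Step 5: proof of (i).* For a bounded run, Step 3 and (3.1) give $r_n(x_n)\to0$, so $y_n-x_n\to0$. Hence $b=f\circ u$ in (3.12), and every limit curve is a trajectory in $\Lambda$.

Given $\delta>0$, it follows that for all large $s$ the function $X(s+\cdot)$ is uniformly within less than $\delta/2$ of some trajectory $[0,2]\to\Lambda$. For $p,q\in\Lambda$, choose a large $s$ and $s'\ge s+1$ with $\|X(s)-p\|<\delta/2$ and $\|X(s')-q\|<\delta/2$. Cut $[s,s']$ into intervals of lengths in $[1,2]$. The corresponding trajectories form a $\delta$-chain from $p$ to $q$.

*Step 6: proof of (ii).* Let $\Lambda$ be chain transitive. Choose $\{p_l\}\subset\Lambda$ with every tail dense, and concatenate $1/l$-chains from $p_l$ to $p_{l+1}$. This gives a piecewise trajectory $Y:[0,\infty)\to\Lambda$ whose jumps are at least one time unit apart and tend to zero in size. The pieces have a common Lipschitz constant, so the cluster set of $\{Y(t_n)\}$ is $\Lambda$.

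Take $w_1\in\Omega$ and define
$$w_{n+1}=\alpha_nf(Y(t_n))+(1-\alpha_n)T_nw_n.$$
The points $f(Y(t_n))$ lie in a compact set. Hence $\{w_n\}$ is bounded, and Steps 3 and 4 apply to it.

Take any $s_j=t_{n_j}\to\infty$. Along a subsequence, the shifted step functions of $\{w_n\}$ converge locally uniformly to a curve $u$, and $Y(s_j+\cdot)$ converges locally uniformly to a continuous curve $v$. Each piece of $Y$ satisfies (2.1) with $b=f\circ Y$, and the jumps vanish, so $v$ is a trajectory. Together with (3.12), this gives
$$u'\in f(v)-u-N_\Omega(u),\qquad v'\in f(v)-v-N_\Omega(v).$$
Monotonicity of $N_\Omega$ yields $(\|u-v\|^2)'\le-2\|u-v\|^2$. Both curves are bounded on $\mathbb R$, so $u=v$. Evaluating at time $0$, we conclude that $w_n-Y(t_n)\to0$.

In (1.2), take $\theta_n=0$, $\xi_n=0$ and
$$\varepsilon_n=(I-\lambda_nf_1)S_nw_n-(I-\lambda_nf_1)S_nx_n.$$
Then $\|\varepsilon_n\|\le\|x_n-w_n\|$ and

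$$x_{n+1}-w_{n+1}=\alpha_n\big(f(S_nx_n)-f(Y(t_n))\big).\tag{3.13}$$

Let $C$ bound $\|f(S_nx)-f(Y(t_n))\|$ for all $n$ and all $x$ with $\|x-w_n\|\le1$. Start from $x_{n_0}=w_{n_0}$, where $C\alpha_n\le1$ for $n\ge n_0$. By induction, $\|x_{n+1}-w_{n+1}\|\le C\alpha_n$. Hence $x_n-Y(t_n)\to0$, and so $S_nx_n-Y(t_n)\to0$. Since $f$ is continuous and $\Lambda$ is compact, (3.13) gives $\|\varepsilon_{n+1}\|=o(\alpha_n)$. Thus $\{x_n\}$ is a bounded run with cluster set $\Lambda$.

*Step 7: proof of (iii) and (iv).* A chain transitive singleton carries a constant trajectory, so it lies in $\Sigma$. Hence (iii) follows from (i) and (ii).

For (iv), let $\Lambda$ be the cluster set of a bounded run. The set $D=\overline{\operatorname{conv}}\,\Lambda\subset\Omega$ is compact, so Schauder's theorem gives a point $p=P_Df(p)$. Strict pseudomonotonicity yields $\langle Fy,y-p\rangle>0$ for $y\in D\setminus\{p\}$. By (2.1), Lemma 2.4 applies with $W=\|\cdot-p\|^2$ and $Z=\{p\}$. Thus $\Lambda=\{p\}$ and $p\in\Sigma$. A second point $p'\in\Sigma$ would satisfy both $\langle Fp,p'-p\rangle\ge0$ and $\langle Fp',p'-p\rangle\le0$, which is excluded. □

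**Theorem 3.2** *Under the hypotheses of Theorem 3.1, every run is bounded in each of the following cases:*

(i) *$\|f(x)\|\le\kappa\|x\|+K$ for all $x$, with constants $0\le\kappa<1$ and $K\ge0$;*

(ii) *$f$ is nonexpansive and $\Sigma$ is nonempty and bounded.*

*Proof* It suffices to find $p\in\Omega$ and $R,\delta>0$ such that $s_n=\|x_n-p\|$ satisfies, for large $n$,

$$s_{n+1}\le s_n-\delta\alpha_n+Ce_n\ \text{ if }s_n\ge R,\qquad s_{n+1}\le R+C\ \text{ if }s_n<R.\tag{3.14}$$

Indeed, (E) gives $C\sum_{k=n}^{m-1}e_k\le\delta(t_m-t_n+1)$ for large $n$ and all $m>n$. So $s_n$ rises by at most $\delta$ during any late stay in $[R,\infty)$.

In case (i), (3.4) gives $s_{n+1}\le s_n-\alpha_n((1-\kappa)s_n-C)+Ce_n$ for any fixed $p\in\Omega$. This implies (3.14).

In case (ii), take $p\in\Sigma$ and $R>\sup_{q\in\Sigma}\|q-p\|$. The mapping $G_n=\alpha_nf\circ S_n+(1-\alpha_n)T_n$ is nonexpansive, and $\|x_{n+1}-G_nx_n\|\le Ce_n$. We claim that, for some $\delta>0$ and all large $n$,

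$$\|G_nx-p\|\le R-\delta\alpha_n\quad\text{whenever }\|x-p\|=R.\tag{3.15}$$

Otherwise there are $n_j\to\infty$ and points $v_j$ on this sphere with $\|G_{n_j}v_j-p\|>R-\alpha_{n_j}/j$. By (3.2) and (3.1), $r_{n_j}(v_j)\to0$ and $\limsup_j\langle Fv_j,v_j-p\rangle\le0$. By (3.3), we may assume $v_j\rightharpoonup v\in\Omega$. Lemma 2.1(iii) gives
$$\tfrac12\limsup_j\|Fv_j-Fp\|^2+\langle Fp,v-p\rangle\le0.$$
Both terms are nonnegative, so $Fv_j\to Fp$ and $\langle Fp,v-p\rangle=0$. By $(S_+)$, $v_j\to v$, and hence $Fv=Fp$. It follows that $v\in\Sigma$ and $\|v-p\|=R$, a contradiction.

For $\|x-p\|\ge R$, compare $x$ with its radial projection onto the sphere. Then (3.15) gives $\|G_nx-p\|\le\|x-p\|-\delta\alpha_n$. For $\|x-p\|<R$, we have $\|G_nx-p\|\le R+\|Fp\|$. This proves (3.14). □

We now show that the two structural assumptions on $F$ cannot be weakened in a theorem meant for all problems.

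**Theorem 3.3** *Let $f:H_1\to H_1$ be Lipschitz on bounded sets. The following are equivalent.*

(a) *$F=I-f$ is strictly pseudomonotone on $H_1$ and of class $(S_+)$.*

(b) *For every SMVIP on $H_1$ and all parameters satisfying (H), all bounded runs converge strongly to one and the same point.*

(c) *Statement (b) holds when $A=I$, the step sizes are constant, $\theta_n=0$, $\xi_n=0$, and the errors $\varepsilon_n$ satisfy both (C2) and (C3).*

*Moreover, if $F$ is not of class $(S_+)$, some bounded run as in (c) is not relatively compact, although $\Omega$ is a singleton.*

*Proof* Theorem 3.1(iv) gives (a)⇒(b), and (b)⇒(c) is clear. For (c)⇒(a) we use feasibility problems. Given intersecting closed convex sets $D,Q\subset H_1=H_2$, take
$$A=I,\quad f_1=0,\quad B_1=N_D,\quad f_2=I-P_Q,\quad B_2=0,$$
with $\psi_1=\psi_2=1$, $\lambda_n=1$, $\eta_n=2$ and $\gamma_n=\frac12$. Then $\Omega=D\cap Q$, and (1.2) with $\theta_n=0$, $\xi_n=0$ reads

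$$y_n=P_Qx_n,\qquad x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)P_D(y_n+\varepsilon_n).\tag{3.16}$$

Suppose first that $F$ is not strictly pseudomonotone. Then there are $p\ne p'$ with $\langle Fp,p'-p\rangle\ge0\ge\langle Fp',p'-p\rangle$. Let $D=Q=[p,p']$, so that $p,p'\in\Sigma$. The error-free run from $p$ is $x_{n+1}=p-\alpha_nFp$, which tends to $p$. Likewise, the run from $p'$ tends to $p'$. So (c) fails.

Suppose now that $F$ is not of class $(S_+)$. We make the run follow Hundal's sequence, and concentrate the weights $\alpha_n$ where the projections cancel the effect of $f$.

*Step 1: a subspace adapted to $F$.* Scheme (3.16) is compatible with translations. After translating and passing to a subsequence, we therefore have
$$v_j\rightharpoonup0,\qquad\|v_j\|\to\rho>0,\qquad Fv_j\rightharpoonup g,\qquad\langle Fv_j,v_j\rangle\to-\kappa\rho^2,\quad\kappa\ge0.$$
Gram–Schmidt orthogonalization of a further subsequence gives orthonormal vectors $\varphi_j\perp g$ with $v_j-\rho\varphi_j\to0$. The vectors $h_j=F(\rho\varphi_j)+\kappa\rho\varphi_j-g$ satisfy $h_j\rightharpoonup0$ and $\langle h_j,\varphi_j\rangle\to0$. After another extraction, $|\langle h_j,\varphi_l\rangle|\le2^{-\max\{j,l\}}$ for all $j,l$.

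Let $\Pi$ be the orthogonal projection onto the closed span $H_0$ of the remaining $\varphi_j$. Since $\Pi g=0$,

$$\Pi F(\rho\varphi_j)+\kappa\rho\varphi_j=\Pi h_j\to0.\tag{3.17}$$

*Step 2: the problem and the weights.* Take $K_1,K_2,q_n$ from Lemma 2.2. Since the sets are cones,
$$\|q_n\|^2-\|q_{n+1}\|^2=\|q_n-P_{K_2}q_n\|^2+\|P_{K_2}q_n-q_{n+1}\|^2.$$
Rescale so that $\|q_n\|\downarrow\rho$, and put
$$p_n=\rho q_n/\|q_n\|,\qquad\Delta_n=\|q_n\|-\|q_{n+1}\|.$$
Then $p_n\rightharpoonup0$, $p_{n+1}-p_n\to0$ and $P_{K_2}p_n-p_n\to0$.

Choose orthonormal vectors $\chi_j$ and a subsequence with $p_{n_j}-\rho\chi_j\to0$. Complete $\{\chi_j\}$ to an orthonormal basis of $\ell^2$. Embed $\ell^2$ isometrically in $H_0$ by sending $\chi_j$ to $\varphi_{2j}$ and the other basis vectors to distinct odd-numbered $\varphi_j$. Identify $\ell^2$ with its image. By (3.17), $\Pi Fp_{n_j}+\kappa p_{n_j}\to0$.

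Set $D=K_1\cap\{x:\|x\|\le\rho\}$ and $Q=K_2$. Then $\Omega=\{0\}$ and $P_Q=P_Q\Pi$. Choose indices $m_j$ with $m_{j+1}>m_j+2^j$ such that each of the numbers

$$\|\Pi Fp_{m_j}+\kappa p_{m_j}\|,\quad\|P_Qp_{m_j}-p_{m_j}\|,\quad\max_{0\le i\le2^j}\|p_{m_j+i}-p_{m_j}\|,\quad\sum_{n\ge m_j}\Delta_n\tag{3.18}$$

is at most $4^{-j}$. On the block $I_j=[m_j,m_j+2^j)$, put $\alpha_n=2^{-j}$. On the gap $I_j'=[m_j+2^j,m_{j+1})$, take positive $\alpha_n$ with sum at most $4^{-j}$. Then (C1) holds.

*Step 3: the errors.* Let $d_n=\min_{s\ge1}\|\Pi x_n-sp_n\|$. Take a minimizing $s$, and put
$$s'=\max\{s,\|q_n\|/\|q_{n+1}\|\},\qquad\hat\varepsilon_n=P_Q(s'p_n)-y_n.$$
By positive homogeneity, $P_{K_1}P_Q(s'p_n)=\tau p_{n+1}$ with $\tau\ge1$. Hence $P_Q(s'p_n)-p_{n+1}$ is the sum of a normal to $K_1$ and a normal to the ball at $p_{n+1}$. Since also $\rho(s'-s)\le\Delta_n$, we have

$$P_D(y_n+\hat\varepsilon_n)=p_{n+1},\qquad\|\hat\varepsilon_n\|\le d_n+\Delta_n.\tag{3.19}$$

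Use $\varepsilon_n=\hat\varepsilon_n$ on the blocks and $\varepsilon_n=0$ on the gaps. Start from $x_{m_J}=p_{m_J}$ with $J$ large. Since $\|y_n\|\le\|x_n\|$, induction gives $\|x_n\|\le\rho+1$. The constants below therefore depend only on $f$, $\rho$ and $\kappa$.

Assume that $\|x_{m_j}-p_{m_j}\|\le2^{-j}$. By (3.19), $\|x_n-p_n\|\le C2^{-j}$ on $I_j$. By (3.18), it follows that $\|y_n-p_{m_j}\|\le C2^{-j}$ on $I_j$. For $n\in I_j$,
$$\Pi x_{n+1}=(1+\kappa\alpha_n)p_{n+1}+\alpha_n\big(\Pi f(y_n)-(1+\kappa)p_{n+1}\big).$$
The last bracket has norm at most $C2^{-j}$, by (3.18) and the Lipschitz property of $f$. Thus $d_{n+1}\le C4^{-j}$ for $n\in I_j$.

For $n\in I_j'$, (3.19) and the nonexpansiveness of $P_D$ give
$$d_{n+1}\le\|x_{n+1}-p_{n+1}\|\le d_n+\Delta_n+C\alpha_n.$$
Summing over the gap, we get $\|x_{m_{j+1}}-p_{m_{j+1}}\|\le C4^{-j}$. This is at most $2^{-j-1}$ when $J$ is large, so the induction continues.

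Consequently, $\|\varepsilon_n\|\le C4^{-j}$ on $I_j$. This block has $2^j$ elements and $\alpha_n=2^{-j}$ on it, so (C2) and (C3) hold. Finally, $x_{m_j}\rightharpoonup0$ and $\|x_{m_j}\|\to\rho$. The run is bounded and not relatively compact, so (c) fails. □

For two classes of mappings, the characterization needs no boundedness assumption.

**Corollary 3.4** *Let $f$ be nonexpansive, or let $f$ be Lipschitz on bounded sets and satisfy the growth condition of Theorem 3.2(i). Then condition (a) of Theorem 3.3 is necessary and sufficient for the following: for all data satisfying (H) and every $x^*=P_\Omega f(x^*)$, every run converges strongly to $x^*$. For nonexpansive $f$, condition (a) is necessary even for runs without errors and inertia.*

*Proof* Under (a), $\Sigma=\{x^*\}$, so Theorems 3.2 and 3.1(iv) apply. Necessity follows from the two constructions above, the first of which has no errors.

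If $f$ is nonexpansive, restart the second construction without errors from $x_{m_j}$, where $\sum_{n\ge m_j}\|\varepsilon_n\|<\rho/2$. Each error-free step is a nonexpansive mapping, so the two runs stay within $\rho/2$ of each other. Hence the new run does not converge to $0$. □

*Remark 3.5* A contraction satisfies (a) and the growth condition. So does a Meir–Keeler contraction on $H_1$, because for each $\delta>0$ it contracts all pairs at distance at least $\delta$ by a fixed factor less than $1$ [6]. Hence Theorems 3.1 and 3.2 contain [2, Theorem 3.1] whenever $\lim\lambda_n<2\psi_1$.

Theorem 3.1 holds for each given sequence $\{\alpha_n\}$ satisfying (C1). In contrast, the proof that $(S_+)$ is necessary constructs $\{\alpha_n\}$, and we do not claim this necessity for each fixed sequence of weights.

*Remark 3.6* The value $\lambda_n=2\psi_1$, which [2] allows, cannot be admitted under (C1) alone. This reflects Suzuki's observation [24] that (C1) is insufficient for Halpern's iteration.

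Take $H_1=H_2=\mathbb R$, $A=f_1=I$, $B_1=f_2=B_2=0$, $\lambda_n=2$ and $f\equiv1$, without errors or inertia. Then $\Omega=\{0\}$ and $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. With $\alpha_{2m}=(m+1)^{-1}$ and $\alpha_{2m-1}=(m+1)^{-2}$,
$$x_{2m+1}=\alpha_{2m}+(1-\alpha_{2m})x_{2m-1}+O(m^{-2}).$$
Hence $x_{2m+1}\to1\notin\Omega$.

## 4 Applications and examples

Condition (H) is assumed throughout this section.

### 4.1 Nonconvex selection problem

Let $\Phi:H_1\to\mathbb R$ be continuously differentiable, not necessarily convex, and take $f=I-\nabla\Phi$. Then $\Sigma$ is the set of stationary points of $\Phi$ on $\Omega$.

**Theorem 4.1** *Suppose that $\nabla\Phi$ is bounded on bounded sets and of class $(S_+)$, and let $\{x_n\}$ be a bounded run. Then a subsequence converges strongly to a point of $\Sigma$. If $\Phi(\Sigma)$ has empty interior, then $\operatorname{dist}(x_n,\Sigma)\to0$ and $\Phi(x_n)$ converges. If $\Sigma$ is countable, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

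*Proof* Along a trajectory, Lemma 2.3 gives $(\Phi\circ u)'=-\|u'\|^2$. The first two assertions follow from Theorem 3.1(i) and Lemma 2.4 with $W=\Phi$ and $Z=\Sigma$. By (3.11), $x_{n+1}-x_n\to0$, so the cluster set of this relatively compact sequence is connected. If it is also countable, it is a singleton. □

*Example 4.2* The imaging model of [2] consists of two finite-dimensional $\ell_1$-least-squares problems, so its solution set is semialgebraic. When this set is nonempty, we may select a solution by the edge-preserving criterion
$$\Phi(x)=\tfrac12\|x-\bar x\|^2+\mu\sum_i\frac{(Gx)_i^2}{1+(Gx)_i^2},$$
where $G\ne0$ is a finite-difference matrix and $\mu>0$. For large $\mu$, the function $\Phi$ is nonconvex and $f$ is not even nonexpansive.

Nevertheless, $f$ is bounded, so every run is bounded by Theorem 3.2(i). A lower semicontinuous semialgebraic function has finitely many critical values [25]. Applied to $\Phi$ plus the indicator function of $\Omega$, this shows that $\Phi(\Sigma)$ is finite. Hence $\operatorname{dist}(x_n,\Sigma)\to0$ for every run and every $\mu>0$.

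### 4.2 Hierarchical fixed-point problem

The next result gives in Hilbert space the type of conclusion obtained in finite dimension in [7]. It needs no second regularization and no error bound for (1.1).

**Theorem 4.3** *Let $f$ be nonexpansive, let $I-f$ be of class $(S_+)$, and let $\Sigma$ be nonempty and bounded. Then every run is relatively compact and $\operatorname{dist}(x_n,\Sigma)\to0$.*

*Proof* Theorems 3.2(ii) and 3.1(i) apply. The set $\Sigma=\operatorname{Fix}(P_\Omega f)$ is closed and convex. For $p\in\Sigma$ and $y\in\Omega$,
$$\langle Fy,y-p\rangle\ge\tfrac12\|Fy-Fp\|^2+\langle Fp,y-p\rangle\ge0,$$
and the left-hand side vanishes only if $y\in\Sigma$. Taking $q=P_\Sigma u(s)$ in (2.1) shows that Lemma 2.4 applies with $W=\operatorname{dist}(\cdot,\Sigma)^2$ and $Z=\Sigma$. □

*Example 4.4* The following mappings show where the boundary lies.

(i) Let $f=I-P_D$, where $D$ is the closed unit ball. This mapping is nonexpansive and acts as a translation on each ray outside $D$, so it is not a Meir–Keeler contraction. However, $Fx=x/\max\{1,\|x\|\}$ satisfies (a). Hence every run converges strongly to the minimum-norm solution of (1.1).

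(ii) On $\ell^2$, let $f(x)=((1-1/j)x_j)_{j\ge1}$. Then $\|f(x)-f(y)\|<\|x-y\|$ for $x\ne y$, but the unit vectors show that $F$ is not of class $(S_+)$. By the proof of Corollary 3.4, strong convergence to the solution fails for some error-free run on a problem with exactly one solution.

(iii) Let $\Omega=H_1=\mathbb R^2$ and $f=I-\delta R$, where $R$ is the rotation by a right angle and $\delta>0$. Then $\Sigma=\{0\}$, and every circle centered at $0$ is a periodic trajectory. By Theorem 3.1(ii), each such circle is the cluster set of a run. The Lipschitz constant of $f$ is $\sqrt{1+\delta^2}$, so Theorem 4.3 does not extend to any Lipschitz bound greater than $1$.

## 5 Conclusion

Under (H) and (E), the contraction in (1.2) plays three separate roles, and each needs much less than a contraction.

1. Compactness of bounded runs follows from the class $(S_+)$, for $f$ continuous and bounded on bounded sets.
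2. Selection of the limit is then governed by the inclusion (2.2), which depends on the problem only through $\Omega$. Its chain transitive sets are exactly the cluster sets of bounded runs.
3. Boundedness follows from a growth condition or, for nonexpansive $f$ with $I-f$ of class $(S_+)$, from $\Sigma$ being nonempty and bounded.

For $f$ Lipschitz on bounded sets, strict pseudomonotonicity of $I-f$ together with $(S_+)$ is the exact condition under which bounded runs converge strongly to a single point for all problems and parameters.
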